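# The Cost of the Primal Gap Stopping Rule for Strongly Monotone Variational Inequalities with a Separation Oracle

Claude

*Autonomous unpublished manuscript*

**Abstract**

The analytic center algorithm of Sharifi Mokhtarian for strongly monotone variational inequalities stops when a primal gap, taken over an outer approximation of the feasible set, certifies an $\epsilon$-solution. This paper counts the feasibility cuts that this rule requires. The modulus of strong monotonicity, a bound on the operator and the inner radius of the set are held fixed. Every deterministic method that starts at the origin, uses the same linear and quadratic cuts, and takes its iterates in the interior of the set of localization needs $\Omega(\epsilon^{-4})$ feasibility cuts in the worst case over continuous operators, in dimension of order $\epsilon^{-2}\ln(1/\epsilon)$. This holds for every choice of centers. If the iterates may leave the set of localization, then $O(\epsilon^{-1})$ feasibility cuts suffice in every dimension and for every continuous operator. That number is optimal once the dimension is at least of order $\epsilon^{-1}$.

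**Key words:** Variational inequalities, Strong monotonicity, Separation oracle, Cutting plane methods, Lower bounds.

**Résumé**

Nous comptons les coupes de réalisabilité qu'exige le test d'arrêt par l'écart primal, le module de monotonie, la borne sur l'opérateur et le rayon intérieur étant fixés. Toute méthode déterministe qui part de l'origine et reste à l'intérieur de l'ensemble de localisation en demande $\Omega(\epsilon^{-4})$ dans le pire cas sur les opérateurs continus, en dimension d'ordre $\epsilon^{-2}\ln(1/\epsilon)$. Sans cette restriction, $O(\epsilon^{-1})$ coupes suffisent, et cet ordre est optimal en grande dimension.

# 1 Introduction

In this paper the stopping rule of the algorithm of Sharifi Mokhtarian [13] is studied. That algorithm treats a strongly monotone variational inequality in $\mathsf R^m$ whose feasible set is known through a separation oracle. It adds a linear cut at each infeasible center and a quadratic cut at each feasible one. It stops at a feasible center whose primal gap over the linear cuts is small.

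Theorem 4.3 of [13] estimates when an $\epsilon$-solution has been found. For a fixed inner radius, the part of that estimate which belongs to the linear cuts is of order $m\epsilon^{-2}\ln(1/\epsilon)$. The theorem does not say when the stopping rule is met. Three results on this question will be proved, with the constants of the problem class held fixed.

- On a projection problem the algorithm of [13] never stops. In large enough dimension, the same family of problems forces every algorithm to add $\Omega(\epsilon^{-1})$ feasibility cuts before the rule is met (Theorem 4.1).
- Suppose that earlier iterates may be tested again, and that the analytic center is replaced by any deterministic choice of an interior point of the set of localization, starting from the origin. Then $\Omega(\min\{m/\ln m,\epsilon^{-2}\}^2)$ feasibility cuts are needed for some continuous operator (Theorem 4.2 and Corollary 4.1). This is the main result. For $m$ of order $\epsilon^{-2}\ln(1/\epsilon)$, it equals the estimate of [13] up to logarithmic factors.
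- An algorithm that is allowed to leave the set of localization meets the rule with $O(\epsilon^{-1})$ feasibility cuts, whatever the dimension and the modulus of continuity (Theorem 5.1).

Only feasibility cuts are counted in these statements. Operator evaluations and oracle calls at feasible points are discussed in Section 5.

Analytic center methods for variational inequalities were given by Goffin, Marcotte and Zhu [5] and, with quadratic cuts, by Lüthi and Büeler [7]. The accuracy certificates of Nemirovski, Onn and Rothblum [10] and the bounds of Yao, Jolaoso, Shehu and Yao [15] concern the dual gap, which can be small when the primal gap is not. The closest work on the primal gap is that of Anagnostides, Farina, Sandholm and Zhang [1] and of Soleymani, Farina and Jaillet [14]. They observe that an operator cut may pass through the solution, and they restore a margin by an extragradient step or a resolvent. Their upper bounds depend on the dimension, and require a Lipschitz constant or a constrained resolvent oracle, respectively. Theorem 4.2 shows that a lack of margin has a cost which no deterministic choice of centers avoids.

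The proof of that theorem uses a resisting oracle in the sense of Nemirovski and Yudin [11]. The classical construction spends one dimension per cut. Here the same dimensions are used repeatedly, so that the bound is nearly quadratic in $m$.

Throughout, $\|\cdot\|$ is the Euclidean norm, $B(c,r)$ is the closed ball with center $c$ and radius $r$, and $\Pi_Q$ is the projection onto a closed convex set $Q$. The interior of $\Omega$ is written $\Omega_{int}$.

# 2 Problem Class and Basic Definitions

Let $\Omega^0=B(0,1)\subset\mathsf R^m$. The problem is

$$VI(\Gamma,T):\quad\text{find } y^*\in\Gamma\ \text{ such that }\ \langle T(y^*),y-y^*\rangle\ge0\quad\forall y\in\Gamma .$$

It belongs to the class $\mathcal P(m,\alpha,M,r)$ if the following conditions hold.

1. The set $\Gamma$ is closed and convex, and $B(c,r)\subset\Gamma\subset\Omega^0$ for some $c$.
2. The operator $T:\Omega^0\to\mathsf R^m$ is continuous, $\|T(y)\|\le M$, and $\langle T(x)-T(y),x-y\rangle\ge\alpha\|x-y\|^2$ on $\Omega^0$.
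3. Given $\bar y\in\Omega^0$, an oracle accepts $\bar y$ if $\bar y\in\Gamma$. Otherwise it returns a "feasibility cut" $\langle a,y-\bar y\rangle\le0$, with $\|a\|=1$, that holds on $\Gamma$.

Applying condition 2 to antipodal points shows that $\alpha\le M$. An algorithm is given $\alpha$, $M$, $r$, $c$ and an accuracy $0<\epsilon\le1$. Knowledge of $c$ only strengthens the lower bounds, and it is removed from the upper bound at the end of Section 5. Put

$$\eta=\alpha\epsilon,\qquad R=\frac{M^2}{\alpha^2r^2\epsilon}.$$

Let $\Gamma^k$ be the intersection of $\Omega^0$ with the feasibility cuts obtained in the first $k$ oracle calls. The primal gap of $y$ over a set $Q$ is

$$g_p(Q,y)=\max_{x\in Q}\langle T(y),y-x\rangle .$$

**Definition 2.1** *A point $y$ is "certified" after $k$ calls if*

$$y\in\Gamma\quad\text{and}\quad g_p(\Gamma^k,y)\le\eta. \tag{1}$$

This is the stopping rule of [13]. Since $\alpha\|y-y^*\|^2\le g_p(\Gamma,y)\le g_p(\Gamma^k,y)$ for $y\in\Gamma$, a certified point is an $\epsilon$-solution, meaning that $\|y-y^*\|^2\le\epsilon$.

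The next lemma turns finitely many prescribed values into an admissible operator. It is a standard consequence of the theorem of Debrunner and Flor [3], which is as follows. Let $C\subset\mathsf R^m$ be nonempty, compact and convex, and let $\varphi:C\to\mathsf R^m$ be continuous. Let $G\subset C\times\mathsf R^m$ be monotone, that is, $\langle b-b',u-u'\rangle\ge0$ for all $(b,u),(b',u')\in G$. Then $G\cup\{(b,\varphi(b))\}$ is monotone for some $b\in C$.

**Lemma 2.1** *Let finitely many points $z_t\in\Omega^0$ and vectors $T_t$ satisfy*

$$\langle T_t-T_s,z_t-z_s\rangle>\alpha\|z_t-z_s\|^2\qquad(s\ne t).$$

*Then there is a continuous operator $T$ on $\Omega^0$, strongly monotone with modulus $\alpha$, such that $T(z_t)=T_t$ and $\|T(y)\|\le2\alpha+\max_t\|T_t\|$.*

**Proof.** Let $b_t=T_t-\alpha z_t$ and let $C$ be the convex hull of the $b_t$. The inequalities are strict, so for a small $\kappa>0$ the pairs $(b_t,z_t-\kappa b_t)$ form a monotone set. Enlarge it to a set $G$ that is maximal among the monotone subsets of $C\times\mathsf R^m$.

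For each $y$, the theorem above with $\varphi(b)=y-\kappa b$ gives $b(y)\in C$ with $(b(y),y-\kappa b(y))\in G$. Monotonicity of $G$ yields

$$\langle b(y)-b(y'),y-y'\rangle\ge\kappa\|b(y)-b(y')\|^2 .$$

Hence $b(y)$ is unique, the map $b$ is monotone and Lipschitz continuous, and $b(z_t)=b_t$. Take $T(y)=\alpha y+b(y)$. □

# 3 Localization Methods

After the oracle is called at $y^k$, the algorithm of [13] updates its set of localization by

$$\Omega^{k+1}=\begin{cases}\Omega^k\cap\{y:\langle T(y^k),y-y^k\rangle+\alpha\|y-y^k\|^2\le0\}&\text{if }y^k\in\Gamma,\\ \Omega^k\cap\{y:\langle a,y-y^k\rangle\le0\}&\text{if the oracle returns }a.\end{cases} \tag{2}$$

Each $\Omega^k$ contains $y^*$.

**Definition 3.1** *A "localization method" starts at $y^0=0$, updates $\Omega^k$ by (2), and chooses $y^k\in\Omega^k_{int}$ by any rule based on the data and the earlier answers. It evaluates $T$ at the accepted iterates only. It may stop as soon as any one of its iterates, current or earlier, is certified.*

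No limit is placed on the work spent in choosing $y^k$. Exact, approximate and weighted analytic centers are covered, as is the center of gravity. The algorithm of [13] is the case in which $y^k$ is an approximate analytic center and only the current iterate is tested.

An iterate of a localization method satisfies all earlier cuts strictly. In particular, the iterates are distinct.

# 4 Lower Bounds

In this section it is assumed that

$$r\le\tfrac14,\qquad\alpha\le\tfrac M4,\qquad\epsilon\le\tfrac14, \tag{3}$$

and the notation $\tau=3r$, $\mu=M/3$ is used. Both constructions have a feasible set of the form

$$\Gamma=\{y\in\Omega^0:\langle a,y\rangle\le0\ \ \forall a\in A\}, \tag{4}$$

where $A$ is finite and, for some unit vector $e$,

$$\langle a,e\rangle=\tau,\qquad\|a\|\le\tfrac32\qquad\forall a\in A. \tag{5}$$

Such a set contains $B(c,r)$ with $c=-e/2$, because $\langle a,c\rangle+r\|a\|\le0$. At an infeasible point $\bar y$, the oracle will return (the unit multiple of) some $a\in A$ with $\langle a,\bar y\rangle>0$.

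The first construction is the regular simplex, the usual example for lower bounds on sparse approximation (see Jaggi [6] and Mirrokni, Paes Leme, Vladu and Wong [8]). Let $n$ be even, $2\le n\le m$, and let $e_i$ denote the coordinate vectors. Put

$$e=\frac{e_1+\dots+e_n}{\sqrt n},\qquad v_i=e_i-\frac e{\sqrt n},\qquad A=\{\tau e+v_i:1\le i\le n\},\qquad T(y)=\alpha y-\mu e. \tag{6}$$

Since $v_i\perp e$ and $\|v_i\|\le1$, condition (5) holds and the problem is in $\mathcal P(m,\alpha,M,r)$. The mean of $A$ is $\tau e$, so $\langle e,y\rangle\le0$ on $\Gamma$ and $y^*=0$.

**Theorem 4.1** *Under (3), the problem given by (4) and (6) has the following properties.*

*(a) If $n\le R/300$, no point is certified by $n/2$ or fewer feasibility cuts, wherever the oracle is called.*

*(b) If $n\le R/(100\epsilon)$, every localization method, deterministic or randomized, needs more than $n/2$ feasibility cuts to stop.*

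*(c) The algorithm of [13] never stops, even for $m=n=2$.*

**Proof.** Suppose that at most $n/2$ feasibility cuts have been returned. Choose a set $I$ of exactly $n/2$ indices that includes all those used. Let $d$ have coordinates $-1/\sqrt n$ on $I$, $1/\sqrt n$ on the rest of $\{1,\dots,n\}$, and $0$ elsewhere. Put

$$S=\sqrt{1+\tau^2n},\qquad x=\frac{e+\tau\sqrt n\,d}{S}.$$

Then $\|x\|=1$ and $\langle\tau e+v_i,x\rangle=0$ for $i\in I$. Hence $x\in\Gamma^k$.

Let $y\in\Gamma$ and $t=-\langle e,y\rangle\ge0$. Then $\langle v_i,y\rangle\le\tau t$ for every $i$. Since $d=\frac2{\sqrt n}\sum_{i\notin I}v_i$, it follows that $\langle d,y\rangle\le\tau\sqrt n\,t$, and so $\langle x,y\rangle\le St$. Using the two points $0$ and $x$ of $\Gamma^k$ gives

$$g_p(\Gamma^k,y)\ge\max\Big\{\mu t,\ \frac\mu S-\alpha St\Big\}. \tag{7}$$

(a) If $y$ were certified, (7) would give $t\le\eta/\mu$ and then $1\le\epsilon X+\epsilon X^2$, where $X=\alpha S/\mu$. However,

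$$X^2=\frac{9\alpha^2}{M^2}+\frac{81n}{R\epsilon}\le\frac9{16}+\frac{0.27}\epsilon\le\frac1{2\epsilon}.$$

Thus $\epsilon X+\epsilon X^2\le\sqrt{\epsilon/2}+\frac12<1$, a contradiction.

(b) The point $y^0=0$ is accepted. Its quadratic cut forces $\langle e,y^k\rangle>0$ for all $k\ge1$, so no later iterate is feasible. Only $y=0$ can therefore be certified, and by (7) this requires $S\ge\mu/\eta$. Since $\eta\le M/16$,

$$S^2=1+9r^2n\le\Big(\frac1{256}+0.09\Big)\frac{M^2}{\eta^2}<\frac{\mu^2}{\eta^2}.$$

(c) The test fails at $y^0$, because $g_p(\Omega^0,0)=\mu>\eta$. As in (b), no later iterate is feasible, so the test is never applied again. □

Part (c) is the reason why Definition 3.1 allows earlier iterates to be tested again.

In part (b), the cuts that certify one point must approximate one value of the operator. The next construction makes a method repeat this work many times. Just before a certificate could be completed, the oracle accepts a new point, and the operator takes a slightly different value there.

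**Theorem 4.2** *Assume (3), and let the positive integers $K$ and $n$ satisfy*

$$K\le4r^2n,\qquad n\le\frac{M^2}{600\,r^2\eta^2},\qquad m\ge2n+6n\ln n. \tag{8}$$

*For every deterministic localization method there is a problem in $\mathcal P(m,\alpha,M,r)$ on which each iterate $y$ accepted before the $Kn$-th feasibility cut has $g_p(\Gamma,y)>\eta$. In particular, the method cannot stop with fewer than $Kn$ feasibility cuts.*

The resisting oracle will be described first. The proof of the theorem follows three lemmas about it.

Note that $K\le n/4$. Fix a unit vector $e$ and split its orthogonal complement into orthogonal subspaces $F$ and $V$, with $\dim F=2K$. The method is told that $c=-e/2$.

The answers are given in rounds. Round $t$ begins when a point $z_t$ is accepted and is given the value $T(z_t)=-\mu q_t$. During the round, at most $n$ orthonormal vectors $v_{t,1},v_{t,2},\dots$ in $V$ are created. Their sum is denoted by $\psi_t$.

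**Resisting Oracle**

**0.** (Initialization) Choose a unit vector $f_1\in F$. Set $A=\emptyset$ and $t=1$. Accept $z_1=y^0=0$, with $q_1=e+f_1/(\tau\sqrt n)$.

Each later iterate $y$ is answered by the first of the following steps that applies.

**1.** (Old normal) If $\langle a,y\rangle>0$ for some $a\in A$, return such an $a$.

**2.** (New normal) If round $t$ has created $i-1<n$ vectors, draw $v_{t,i}$ uniformly from the unit vectors of $V$ that are orthogonal to

$$y,\qquad z_1,\dots,z_t,\qquad\psi_1,\dots,\psi_{t-1},\qquad v_{t,1},\dots,v_{t,i-1}.$$

Add $a_{t,i}=\tau q_t+v_{t,i}$ to $A$ and return it.

**3.** (New round) Accept $z_{t+1}=y$. Choose $\lambda_t\in(0,1]$ such that $\langle q_t+\lambda_t\psi_t/(\tau n),y\rangle=0$. Choose a unit vector $f_{t+1}\in F$ orthogonal to $z_1,\dots,z_{t+1}$ and to $f_1,\dots,f_t$. Set

$$q_{t+1}=q_t+\frac{\lambda_t\psi_t}{\tau n}+\frac{f_{t+1}}{\tau\sqrt n}$$

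and increase $t$ by one.

The construction ends at the $Kn$-th feasibility cut, or earlier if the method halts. A completed round contains at least $n$ cuts, so there are at most $K$ rounds. The vectors $e,f_1,f_2,\dots,\psi_1,\psi_2,\dots$ are mutually orthogonal, and

$$\tau q_t=\tau e+\frac1{\sqrt n}\sum_{j\le t}f_j+\frac1n\sum_{j<t}\lambda_j\psi_j. \tag{9}$$

**Lemma 4.1** *Every step of the construction can be carried out. The answers are those of a problem in $\mathcal P(m,\alpha,M,r)$ whose feasible set is given by (4), with $A$ the final set of normals.*

**Proof.** It will be shown by induction that

$$\langle q_t,z_s\rangle=\langle v_{t,i},z_s\rangle=0\qquad(s\le t). \tag{10}$$

For $v_{t,i}$ this is part of Step 2, and for $q_1$ it holds because $z_1=0$. Assume it for $q_t$. Every iterate $y$ after $z_t$ satisfies the quadratic cut at $z_t$ strictly, which by (10) means that

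$$\mu\langle q_t,y\rangle>\alpha\|y-z_t\|^2. \tag{11}$$

In Step 2, therefore, $\langle a_{t,i},y\rangle=\tau\langle q_t,y\rangle>0$. Since $z_1=0$, the vector $v_{t,i}$ is subject to at most $2K+n-2$ linear conditions. It is thus drawn from a subspace of dimension at least

$$(m-1-2K)-(2K+n-2)\ge m-2n\ge6n\ln n. \tag{12}$$

In Step 3, all $n$ normals of round $t$ have $\langle a_{t,i},y\rangle\le0$. Averaging gives $\langle q_t+\psi_t/(\tau n),y\rangle\le0$. Together with (11), this shows that $\lambda_t$ exists. The vector $f_{t+1}$ exists because it is subject to at most $2t<2K$ conditions.

Now $q_t$, $\psi_t$ and $f_{t+1}$ are orthogonal to $z_1,\dots,z_t$, and $q_{t+1}\perp z_{t+1}$ by the choice of $\lambda_t$ and $f_{t+1}$. This completes the induction.

Next consider the set. By (8) and (9),

$$\|q_t\|^2\le1+\frac{2K}{\tau^2n}\le2 .$$

Since $v_{t,i}\perp q_t$, one has $\|a_{t,i}\|^2\le2\tau^2+1\le9/4$. Also $\langle a_{t,i},e\rangle=\tau$, so (5) holds.

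Each $z_t$ lies in $\Gamma$. Indeed, it satisfies the constraints from earlier rounds because Step 1 did not apply to it, and it satisfies the others with equality by (10). Each rejected iterate violates the constraint that was returned for it. It is therefore infeasible, and its cut is valid. At points that were not queried, let the oracle answer according to (4).

Finally consider the operator. For $s<t$, (10) and (11) give

$$\langle-\mu q_t+\mu q_s,\ z_t-z_s\rangle=\mu\langle q_s,z_t\rangle>\alpha\|z_t-z_s\|^2 .$$

Lemma 2.1 provides an operator with $T(z_t)=-\mu q_t$ and $\|T\|\le2\alpha+\sqrt2\,\mu\le M$. □

There may be far more vectors $v_{t,i}$ than dimensions, so vectors from different rounds cannot all be orthogonal. The following weaker property is enough.

**Lemma 4.2** *With positive probability,*

$$\langle v_{s,i},\psi_t\rangle\ge-1\qquad\text{for all rounds } s<t\text{ and all } i. \tag{13}$$

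**Proof.** Let $D=6n\ln n$. Suppose that $v$ is uniform on the unit sphere of a subspace of dimension $D'\ge D$, and that $\|u\|\le1$. The odd moments of $\langle u,v\rangle$ vanish, and

$$\mathbb E\langle u,v\rangle^{2j}\le\frac{(2j-1)!!}{D'(D'+2)\cdots(D'+2j-2)}\le\frac{(2j-1)!!}{D^j}.$$

Hence $\mathbb E\exp(-\xi\langle u,v\rangle)\le\exp(\xi^2/(2D))$ for every real $\xi$.

Fix $s<t$ and $i$, and condition on the history up to the beginning of round $t$, if that round occurs. Then $u=v_{s,i}$ is fixed. By (12), the estimate above applies to each of the at most $n$ draws of round $t$, conditionally on the preceding ones. Markov's inequality with $\xi=D/n$ gives

$$\Pr\{\langle u,\psi_t\rangle<-1\}\le\exp\Big(-\xi+\frac{n\xi^2}{2D}\Big)=\exp\Big(-\frac D{2n}\Big)=n^{-3}.$$

There are fewer than $n^3$ triples $(s,t,i)$. □

**Lemma 4.3** *If (13) holds, then $g_p(\Gamma,z_t)>\eta$ for every round $t$.*

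**Proof.** Let

$$x_t=-\frac e\tau+2\sqrt n\,f_t-\sqrt n\,f_{t+1}-\psi_t ,$$

where $f_{t+1}=0$ if $t$ is the last round. If $t$ is not the last round, then $\|\psi_t\|^2=n$. By (9), (13) and the orthogonality conditions of Step 2,

$$\begin{array}{lll}
s<t:&\quad\tau\langle q_s,x_t\rangle=-1,&\quad\langle v_{s,i},x_t\rangle\le1,\\
s=t:&\quad\tau\langle q_s,x_t\rangle=1,&\quad\langle v_{s,i},x_t\rangle=-1,\\
s>t:&\quad\tau\langle q_s,x_t\rangle=-\lambda_t,&\quad\langle v_{s,i},x_t\rangle=0.
\end{array}$$

In each case $\langle a_{s,i},x_t\rangle\le0$, so $x_t/\|x_t\|\in\Gamma$. Furthermore $\|x_t\|^2\le\tau^{-2}+6n$ and $\langle q_t,z_t\rangle=0$. Therefore

$$g_p(\Gamma,z_t)\ge\frac{\mu\langle q_t,x_t\rangle}{\|x_t\|}\ge\frac{\mu}{\sqrt{1+54r^2n}}\ge\frac{M}{\sqrt{522\,r^2n}}>\eta .$$

The last two inequalities use $1\le K\le4r^2n$ and the bound on $n$ in (8). □

**Proof of Theorem 4.2.** Fix an outcome of the draws for which (13) holds, and take the problem given by Lemma 4.1. The method is deterministic, so on this problem it produces the iterates of the construction. The iterates accepted before the $Kn$-th cut are the $z_t$. By Lemma 4.3, $g_p(\Gamma^k,z_t)\ge g_p(\Gamma,z_t)>\eta$ for every $k$. □

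**Corollary 4.1** *Fix $\alpha$, $M$ and $r$ as in (3). For all large $m$ and small $\epsilon$, every deterministic localization method needs*

$$\Omega\Big(\min\Big\{\frac m{\ln m},\ \frac1{\epsilon^2}\Big\}^2\Big)$$

*feasibility cuts to stop on some problem in $\mathcal P(m,\alpha,M,r)$.*

**Proof.** Take the largest $n$ that satisfies the last two inequalities of (8). It is of order $\min\{m/\ln m,\epsilon^{-2}\}$. Then take $K=\lfloor4r^2n\rfloor\ge2r^2n$. □

**Remark.** The estimate in [13, Theorem 4.3] is expressed through the radius $\rho$ of the largest ball in $\Gamma\cap B(y^*,\sqrt\epsilon)$, which lies between $r\sqrt\epsilon/2$ and $\sqrt\epsilon$. For $m$ of order $\epsilon^{-2}\ln(1/\epsilon)$, the corollary gives $\Omega(m\rho^{-4}/\ln m)$ cuts. In this range, then, no deterministic choice of centers can meet the stopping rule with fewer than the roughly $m\rho^{-4}$ cuts of that estimate, apart from logarithmic factors.

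**Remark.** The proof of Theorem 4.2 does not use $\alpha>0$ or the relation $\eta=\alpha\epsilon$. With $\alpha=0$, the theorem holds for monotone operators, linear operator cuts and any tolerance $\eta$ satisfying (8).

# 5 An Optimal Algorithm and Its Convergence

The resisting oracle succeeds by placing every accepted iterate on the boundary of $\Gamma$. The algorithm of this section prevents this by evaluating $T$ at one point and calling the oracle at another, farther from $c$. Assumption (3) is not needed. For $0\le\sigma\le1$, put

$$D_\sigma(y)=c+\sigma(y-c),\qquad\Gamma_\sigma=D_\sigma(\Gamma)\subset\Gamma .$$

The algorithm works in stages. Within a stage it switches between operator steps and feasibility steps, as in Polyak [12]. Restarts of such schemes appear in [2], and shrunken copies of a set given by a separation oracle are used by Garber and Kretzu [4]. The additional idea here is to let $\Gamma_\sigma$ grow while the later stages keep the earlier cuts in their shrunken positions. The number of new cuts per stage then decreases geometrically, and the accuracy can be increased indefinitely with a bounded total of cuts.

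A stage is given a closed convex set $Q\subset\Omega^0$, numbers $E>0$ and $0<s\le\sigma<1$, and a point $x\in Q\cap\Gamma_{\sigma-s}$.

**Stage $(Q,x,E,\sigma,s)$**

**0.** Set $H=96/\alpha$, $N=\lceil32HM^2/E\rceil$, $h=H/N$, $\gamma=rs/96$ and $u_0=x$.

**1.** For $i=0,1,\dots$, until $N$ operator steps have been made, call the oracle at $\bar u_i=D_\sigma^{-1}(u_i)$.

- If $\bar u_i$ is accepted, set $u_{i+1}=\Pi_Q(u_i-hT(u_i))$ (operator step).
- If the oracle returns $a_i$, set $u_{i+1}=\Pi_Q(u_i-\gamma a_i)$ (feasibility step).

When $\|\bar u_i\|>1$, the oracle is not called, and a feasibility step is made with $a_i=\bar u_i/\|\bar u_i\|$.

**2.** Let $\mathcal O$ and $\mathcal F$ be the index sets of the two kinds of steps. Return

$$x^+=\frac1N\sum_{i\in\mathcal O}u_i,\qquad Q^+=\{y\in Q:\langle a_i,y-u_i\rangle\le0\ \ \forall i\in\mathcal F\}.$$

**Lemma 5.1** *Suppose that*

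$$\langle T(y),x-y\rangle+\frac\alpha2\|x-y\|^2\le E\qquad\forall y\in Q\cap\Gamma. \tag{14}$$

*Then the stage makes at most $2^{15}E/(\alpha r^2s^2)$ feasibility steps, $x^+\in Q\cap\Gamma_\sigma\subset Q^+$, and*

$$\frac1N\sum_{i\in\mathcal O}\langle T(u_i),u_i-y\rangle\le\frac E{16}+\frac\alpha{96N}\sum_{i\in\mathcal O}\|u_i-y\|^2\qquad\forall y\in Q^+. \tag{15}$$

**Proof.** For $i\in\mathcal O$, the point $u_i$ lies in $Q\cap\Gamma_\sigma$. For $i\in\mathcal F$, the inequality $\langle a_i,y-u_i\rangle\le0$ holds on $\Gamma_\sigma$. This gives the inclusions. By convexity $B(x,rs)\subset\Gamma_\sigma$, so

$$\langle a_i,u_i-x\rangle\ge rs\qquad(i\in\mathcal F). \tag{16}$$

Consider any moment of the stage, and let $l$ be the number of feasibility steps made so far. Projections are nonexpansive and $Nh^2M^2\le HE/32$. Expanding $\|u_{i+1}-y\|^2$ and summing therefore gives, for $y\in Q$,

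$$2h\sum_{i\in\mathcal O}\langle T(u_i),u_i-y\rangle+2\gamma\sum_{i\in\mathcal F}\langle a_i,u_i-y\rangle\le\|x-y\|^2+\frac{HE}{32}+l\gamma^2. \tag{17}$$

Take $y=x$ in (17), and use (16) together with (14) at the points $u_i$, $i\in\mathcal O$. The result is

$$\alpha h\sum_{i\in\mathcal O}\|u_i-x\|^2+l\gamma rs\le3HE .$$

Hence $l\le3\cdot96^2E/(\alpha r^2s^2)\le2^{15}E/(\alpha r^2s^2)$, and the stage is finite. At its end,

$$l\gamma^2\le\frac{HE}{32},\qquad\|x-y\|^2\le\frac{6E}\alpha+\frac2N\sum_{i\in\mathcal O}\|u_i-y\|^2 .$$

For $y\in Q^+$, the second sum in (17) is nonnegative. Inserting these two estimates in (17) and dividing by $2H$ gives (15). □

**Algorithm**

**0.** (Initialization) Let $J$ be the least integer with $2^J\ge4M/\eta$. Set $x_0=c$, $Q_0=\Omega^0$, $E_0=4M$, $j=1$.

**1.** ($j$-th stage) With $\sigma_j=1-2^{-j}$, run Stage $(Q_{j-1},x_{j-1},E_{j-1},\sigma_j,2^{-j})$ and set $x_j=x^+$.

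**2.** If $j\le J$, set $Q_j=\Omega^0$ and $E_j=E_{j-1}/2$. Otherwise set $Q_j=Q^+$ and $E_j=E_{j-1}/16$.

**3.** If $g_p(\Gamma^k,x_j)\le\eta$, where $\Gamma^k$ is formed from all cuts returned so far, stop. Otherwise increase $j$ by one and go to Step 1.

**Theorem 5.1** *On every problem in $\mathcal P(m,\alpha,M,r)$, with $c$ given, the algorithm evaluates $T$ only on $\Gamma$ and stops at a certified point after at most $2^{24}R$ feasibility cuts. If $0<\delta\le1$ is such that $\|T(y)-T(y')\|\le\eta/8$ whenever $\|y-y'\|\le\delta$, then the number of operator evaluations and accepted oracle calls is $O(M^2/(\alpha\eta\delta))$. The algorithm does not need to know $\delta$.*

**Proof.** It is first shown by induction that $x_j\in Q_j\cap\Gamma_{\sigma_j}$ and that

$$\langle T(y),x_j-y\rangle+\frac\alpha2\|x_j-y\|^2\le E_j\qquad\begin{cases}\forall y\in\Gamma&\text{if }j\le J,\\ \forall y\in Q_j&\text{if }j>J.\end{cases} \tag{18}$$

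For $j=0$, the left side is at most $2M+2\alpha\le E_0$. If the claim holds for $j-1$, then Lemma 5.1 applies to stage $j$ and gives $x_j\in Q_j\cap\Gamma_{\sigma_j}$. For the points $y$ in (18), one also has

$$\frac1N\sum_{i\in\mathcal O}\langle T(u_i),u_i-y\rangle\le E_j+\frac\alpha{2N}\sum_{i\in\mathcal O}\|u_i-y\|^2. \tag{19}$$

For $j>J$ this is immediate from (15). For $j\le J$, write $s=2^{-j}$, so that $E_{j-1}=8Ms$. Apply (15) at $D_{\sigma_j}(y)\in\Gamma_{\sigma_j}\subset Q^+$, which is within $2s$ of $y$. The left side of (19) is then at most

$$\frac{Ms}2+2Ms+\frac{\alpha s^2}{12}+\frac\alpha{48N}\sum_{i\in\mathcal O}\|u_i-y\|^2 ,$$

and the first three terms add up to less than $4Ms=E_j$.

By strong monotonicity, $\langle T(u_i),u_i-y\rangle\ge\langle T(y),u_i-y\rangle+\alpha\|u_i-y\|^2$. Inserting this in (19) and using the convexity of $\|\cdot\|^2$ proves (18).

Next, the cuts are counted. By Lemma 5.1, stage $j\le J+1$ produces at most $2^{18+j}M/(\alpha r^2)$ cuts. After that, the bound is divided by four at each stage. Since $2^J<8M/\eta$, the total over all stages is at most

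$$\frac73\cdot\frac{2^{19+J}M}{\alpha r^2}<\frac{2^{24}M^2}{\alpha r^2\eta}=2^{24}R .$$

It remains to show that the algorithm stops. Let $j>J$, $v\in\Gamma^k$ and $v'=D_{\sigma_J}(v)$. Each linear constraint of $Q_j$ has the form $\langle a,y-D_\sigma(\bar u)\rangle\le0$, where $\sigma>\sigma_J$ and $\langle a,y-\bar u\rangle\le0$ holds on $\Gamma^k$. Now $v'=D_\sigma(w)$ with $w=D_{\sigma_J/\sigma}(v)\in\Gamma^k$, so $v'$ satisfies this constraint. Thus $v'\in Q_j$.

The point $y=x_j+\frac\delta2(v'-x_j)$ lies in $Q_j$ and within $\delta$ of $x_j$. By (18), $\langle T(y),x_j-v'\rangle\le2E_j/\delta$. Therefore

$$\begin{aligned}\langle T(x_j),x_j-v\rangle&=\langle T(y),x_j-v'\rangle+\langle T(x_j)-T(y),x_j-v'\rangle+\langle T(x_j),v'-v\rangle\\&\le\frac{2E_j}\delta+\frac\eta4+2^{1-J}M\ \le\ \frac{2E_j}\delta+\frac{3\eta}4 .\end{aligned}$$

The test is thus passed no later than the first stage with $E_j\le\eta\delta/8$, which has $j>J$ because $E_J>\eta/2$. The values of $N$ grow at least geometrically, and the last is $O(M^2/(\alpha\eta\delta))$. □

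Together with Theorem 4.1(a), this determines the cost of the stopping rule.

**Corollary 5.1** *Assume (3), $R\ge600$ and $m\ge R/300$. With $c$ given, the least worst-case number of feasibility cuts with which an algorithm can meet (1) on $\mathcal P(m,\alpha,M,r)$ lies between $R/1200$ and $2^{24}R$. It is therefore of order $M^2/(\alpha^2r^2\epsilon)$.*

**Proof.** The largest even $n\le R/300$ is at least $R/600$. Apply Theorems 4.1(a) and 5.1. □

**Remark.** If $r$ is known but $c$ is not, then $O(R/r^2)$ feasibility cuts suffice. Run the algorithm with radius $r/2$ and a trial center $\hat c$, initially $0$, and submit each point to the oracle before evaluating $T$ there. Whenever a cut with normal $a$ fails to contain $B(\hat c,r/2)$, replace $\hat c$ by the projection of $\hat c-ra/2$ onto $B(0,1-r)$ and start again.

This is a relaxation step [9]. Such a cut has $\langle a,\hat c-c\rangle>r/2$, so $\|\hat c-c\|^2$ decreases by at least $r^2/4$, and there are at most $4/r^2$ restarts.

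Between restarts, let $\Gamma'$ be the convex hull of $\Gamma\cup B(\hat c,r/2)$. It contains the accepted points and satisfies all the cuts, and the proof of Theorem 5.1 uses nothing else about the oracle. The additional calls are made at interior points of $\Gamma'$, so a rejection there causes a restart. Each run therefore uses $O(R)$ cuts, and the last one ends at a certified point of $\Gamma$.

**Remark.** Under (3), the number of operator evaluations of a deterministic algorithm cannot be bounded independently of $T$. On $\Gamma=[-1,1]$, the answers $T(y)=\alpha y\pm M/2$ can be given for any finite number of steps, with the change of sign kept in an unexplored subinterval of $[-\frac12,\frac12]$. Each evaluated point then has gap at least $M/8>\eta$.

**Remark.** The lower bounds concern the rule (1), and they do not exclude a faster test of $\|y-y^*\|^2\le\epsilon$ by other means. The modulus of continuity of the operator in Theorem 4.2 depends on the method. For operators with a fixed Lipschitz constant, and for randomized localization methods, the bound proved here is the $\Omega(\min\{m,\epsilon^{-2}\})$ of Theorem 4.1(b). Whether some localization method attains the exponent $4$ for all continuous operators is left open.
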